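# The Approximability of Sensor Selection for Bounded Uncertainty Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ sensors confines a target to a known convex polyhedron in $\mathbb R^d$, and the common intersection has finite positive volume. We wish to choose $k$ sensors whose intersection has the least volume. Existing general guarantees compare the selection with the whole network, which loses a factor $d^{\Omega(d)}$ in the worst case when $k$ is polynomial in $d$. We compare it with the best $k$ sensors instead. For $k\ge 2d$, we give a randomized polynomial-time algorithm, with $d$ part of the input, whose volume is within a factor $C^d$ of the optimum for an absolute constant $C$. If it may use $O(k\log(d/\varepsilon))$ sensors, the factor drops to $1+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both the exponential factor and the $\log d$ are necessary in the worst case, and $2d$ cannot be replaced by a smaller multiple of $d$.

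The analysis rests on a dimension-free inequality. For every log-concave probability measure $\mu$ and closed convex sets $B_i$ with $\mu(B_i)\ge 3/4$, we prove that $\mu(\bigcap_i B_i)\ge\prod_i\mu(B_i)^{180}$. No symmetry is assumed. With a different exponent, $3/4$ can be replaced by any number above $1-1/e$, but by no number below it.

**Note to Practitioners**

A state vector often has many coordinates, for example the joint positions of a robot team. A natural selection rule is to keep adding the sensor that removes the most uncertainty. For convex measurements, we show that once every single sensor removes only a small fraction of the remaining uncertainty, the joint gain of any group is controlled by the individual gains of its members. This leads to provable guarantees. The measurement regions must be available when the selection is made. Our constants are large, and for planar problems the earlier methods remain preferable.

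**Index Terms**

Sensor selection, bounded uncertainty, approximation algorithms, log-concave measures, correlation inequalities

## I. INTRODUCTION

This paper studies how to choose a few measurements, out of many, so as to estimate an unknown state as accurately as possible. In the bounded uncertainty model, a measurement is a convex set that contains the state. Measurements are fused by intersection, and the error is the volume of the result. The $k$-sensor selection problem ($k$-SSP) asks for the $k$ sensors with the least error.

In [1], Isler and Bajcsy formulated this problem in the plane. They obtained a 2-approximation by proving that six sensors come within a factor 2 of the entire network. They also reported, from simulations, that a greedy rule does well on average. In [2], six was reduced to four, and the result was extended to $\mathbb R^d$ with constants depending on $d$.

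Statements of this kind are quantitative Helly theorems, which originate in [3]. After the improvements in [4], [5], the factor $(C\sqrt d)^d$ was recently obtained with $O(d)$ sets in [6] and with $2d$ sets in [7]. This approach cannot go much further. If the measurements are half-spaces tangent to a ball, all of them together may enclose little more than the ball. Yet any $k\ge d$ of them enclose at least $(cd/\ln(1+k/d))^{d/2}$ times its volume [8]. A substantially better algorithm must therefore be compared with the best $k$ sensors.

Such comparisons are known in special settings. When the measurements are slabs and $k=d$, the problem is determinant maximization, for which [9] gives an $e^{O(d)}$-approximation. For linear sensors with independent Gaussian noise, the log-determinant utility is submodular, so the greedy rule is near optimal [10]. For general convex measurements there is no determinant formula, and submodularity fails.

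In the present work, we determine the worst-case approximability of $k$-SSP up to the values of constants. Assume that the measurements are polyhedra whose intersection has finite positive volume, and that $k\ge2d$. For a fixed integer $\beta\ge1$, we select $\beta k$ sensors in randomized polynomial time, and their error is at most
$$\exp\big(17d\,e^{-(\beta-1)/360}\big)$$
times that of the best $k$ sensors (Theorem 8). For $\beta=1$ this is a constant factor per coordinate, whereas the Helly theorems give a factor of order $\sqrt d$. With $\beta=O(\log d)$ we recover the factor 2 of [1] in every dimension (Corollary 9). Conversely, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a factor $\exp(d\,e^{-c_1\beta})$ is unattainable for $k=2d$, where $c_1$ is an absolute constant. Under the same assumption, the factor 2 requires $\beta=\Omega(\log d)$, and no finite factor is attainable with a strict budget slightly below $2d$ (Theorem 11).

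Our substitute for submodularity is the intersection inequality stated in the abstract (Theorem 5). Its closest relatives are Šidák's inequality [11] and Royen's Gaussian correlation inequality [12]. These give $\mu(\bigcap B_i)\ge\prod\mu(B_i)$ for a centered Gaussian $\mu$ and origin-symmetric convex sets. Our inequality holds for every log-concave measure and needs no symmetry. In exchange, it has a constant in the exponent and requires each set to have large measure.

Section II sets up the problem and Section III proves the inequality. Section IV presents the algorithm, and Section V contains the hardness results.

**Notation**

We write $\operatorname{vol}$ for volume and $\omega_d$ for the volume of the unit ball. The polar of $K$ is $K^\circ=\{u:\langle u,x\rangle\le1\ \text{for all }x\in K\}$.

A probability measure $\nu$ is *log-concave* if it has a log-concave density on the affine hull of its support. Point masses and uniform distributions on convex bodies are examples. We denote the dimension of that affine hull by $\dim\nu$ and the barycenter by $z(\nu)$.

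## II. THE SENSOR SELECTION PROBLEM IN $d$ DIMENSIONS

### A. Sensing model

Let $S=\{1,\dots,n\}$ be the set of sensors, and let $M_i\subseteq\mathbb R^d$ be the measurement of sensor $i$. For $R\subseteq S$, put
$$M(R)=\bigcap_{i\in R}M_i,\qquad V(R)=\operatorname{vol}M(R),\qquad \mathrm{OPT}_k=\min_{|R|\le k}V(R).$$
Our assumptions are the following.

- As in [1], the sets $M_i$ are available when the selection is made.
- Each $M_i$ is a polyhedron given by rational inequalities. It may be unbounded and may have any number of facets.
- $0<V(S)<\infty$.

**Definition 1:** Following [1], an $(\alpha,\beta)$-*approximation algorithm* returns a set $R$ with $|R|\le\beta k$ and $V(R)\le\alpha\,\mathrm{OPT}_k$. We allow randomization, with success probability at least $2/3$. The running time must be polynomial in the input length, with $d$ and $k$ part of the input.

### B. Failure of diminishing returns

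Measure the gain from a group of sensors by the decrease in $\ln V$. Suppose that the current uncertainty region is the simplex $\{x\in\mathbb R^{d+1}:x\ge0,\ \sum x_i=1\}$, viewed in its $d$-dimensional affine hull. Consider the $d+1$ measurements $\{x_i\le1/(d+1)\}$. Each removes a fraction $(1-\frac1{d+1})^d$ of the region, and this fraction decreases to $1/e$ as $d$ grows. Together they leave a single point.

Thus sensors that each remove slightly more than a $1/e$ fraction can have an arbitrarily large joint gain. In the next section we show that below $1/e$, the joint gain is at most a constant times the sum of the individual gains.

## III. AN INTERSECTION INEQUALITY FOR CONVEX SETS

Throughout this section, fix $0<\delta<1/e$ and put $\gamma=1/e-\delta$. For a compact convex set $\Omega$, let $\mathcal L(\Omega)$ be the set of log-concave probability measures supported in $\Omega$. We use three known facts.

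**Property 1 ([13]):** Affine images and weak limits of log-concave probability measures are log-concave. In particular, $\mathcal L(\Omega)$ is weakly compact.

**Property 2 ([14, Lemmas 5.4 and 5.5]):** A real log-concave random variable $\xi$ with standard deviation $\sigma>0$ satisfies $\Pr[\xi\ge\mathbb E\xi]\ge1/e$, and its density is at most $1/\sigma$.

**Property 3 ([15]):** A log-concave density $f$ on $\mathbb R^r$ with barycenter $z$ satisfies $f(z)\ge e^{-r}\sup f$.

If $\xi$ is log-concave and $\Pr[\xi\le b]\ge1-\delta$, then Property 2 gives $\Pr[\mathbb E\xi\le\xi\le b]\ge\gamma$. Hence
$$b-\mathbb E\xi\ge\gamma\sigma. \tag{1}$$
This also holds, trivially, when $\sigma=0$.

For $T\ge1$, Property 3 gives $f(z+(x-z)/T)\ge f(z)^{1-1/T}f(x)^{1/T}\ge e^{-r}f(x)$. Therefore, for a log-concave $\nu$ with barycenter $z$ and any Borel set $E$,
$$\nu\big(z+(E-z)/T\big)\ge(eT)^{-\dim\nu}\,\nu(E). \tag{2}$$

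For $\nu\in\mathcal L(\Omega)$, let $H(\nu)\subseteq L^2(\nu)$ be the space of affine functions with mean zero. Its dimension is $\dim\nu$. A positive affine function is log-concave. Hence, for $h\in H(\nu)$ and all small $|t|$, the *tilt* $(1+th)\nu$ belongs to $\mathcal L(\Omega)$.

### A. Reducing the dimension

The first lemma is a form of the localization method of [16], in the version with several constraints due to [17]. We include a short proof.

**Lemma 2:** Let $\mu\in\mathcal L(\Omega)$, let $B_1,\dots,B_m$ be closed, and let $U$ be open. There is $\nu\in\mathcal L(\Omega)$ with $\dim\nu\le m$, $\nu(U)\le\mu(U)$, and $\nu(B_i)\ge\mu(B_i)$ for all $i$.

**Proof:** The maps $\nu\mapsto\nu(B_i)$ are upper semicontinuous, so the measures in $\mathcal L(\Omega)$ with $\nu(B_i)\ge\mu(B_i)$ for all $i$ form a nonempty compact set. The map $\nu\mapsto\nu(U)$ is lower semicontinuous, so its minimizers on this set form a nonempty compact set. Choose a minimizer $\nu$ for which $|z(\nu)|$ is largest.

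Suppose that $\dim\nu>m$. Then some nonzero $h\in H(\nu)$ is orthogonal to the indicators of all the $B_i$. For small $t>0$, the two tilts $(1\pm th)\nu$ satisfy the constraints and average to $\nu$. Hence both are minimizers.

Their barycenters are $z(\nu)\pm tw$, where $w=\int xh\,d\nu$. Writing $h(x)=\langle v,x\rangle+c$, we have $\langle v,w\rangle=\int h^2d\nu>0$, so $w\ne0$. One of the two barycenters therefore has larger norm than $z(\nu)$, a contradiction. ∎

### B. Dilating about the barycenter

Next we show that dilating a convex set of large measure captures nearly all of the remaining mass. For origin-symmetric sets and dilations about the origin, this is Borell's lemma [13]. A bound without symmetry can be deduced from the recent proof of the Kannan–Lovász–Simonovits conjecture [18]. We give an elementary argument that does not depend on it. Its use of tilts is inspired by stochastic localization [19].

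**Lemma 3:** Let $\mu\in\mathcal L(\Omega)$ have barycenter $z$, and let $B$ be a closed convex set with $\mu(B)\ge1-\delta$. For every $T\ge2$,
$$\mu\big(z+T(B-z)\big)\ge1-\frac{16}{\gamma^2T^2}.$$

**Proof:** The claim is trivial for a point mass. Otherwise, restrict to the affine hull of the support, so that $\mu$ is full-dimensional, and take $z=0$. By (1), every closed half-space containing $B$ has the origin in its interior. Hence $B$ is the intersection of the sets $\{\langle u,x\rangle\le1\}$ over $u\in B^\circ$.

Let $0<\eta<1-\mu(TB)$. It suffices to prove that $\eta\le16/(\gamma T)^2$.

The complement of $TB$ contains a compact set of measure at least $\eta$. This set is covered by finitely many open half-spaces $\{\langle u_j,x\rangle>T\}$ with $u_j\in B^\circ$. Scaling a partition of unity, we obtain continuous functions $\chi_j\ge0$ such that $\chi_j$ vanishes outside the $j$th half-space and
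$$\chi:=\sum_j\chi_j\le1,\qquad\int\chi\,d\mu=\eta .$$

Consider the compact set
$$\mathcal F=\Big\{\nu\in\mathcal L(\Omega):\ \nu(B)\ge1-\delta,\ \int\chi\,d\nu=\eta\Big\},$$
which contains $\mu$. For $\nu\in\mathcal F$, define
$$w_j=\int\chi_j\,d\nu,\qquad s_j=2-\langle u_j,z(\nu)\rangle,\qquad \ell_j(x)=\langle u_j,x-z(\nu)\rangle .$$
Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Since $\langle u_j,x\rangle\le1$ on $B$, inequality (1) gives
$$s_j\ge1+\gamma\|\ell_j\|. \tag{3}$$
In particular, $G(\nu)=\sum_jw_j\ln s_j$ is continuous on $\mathcal F$. From now on let $\nu$ be a minimizer of $G$, so that $G(\nu)\le G(\mu)=\eta\ln2$.

We bound the trace of the quadratic form
$$q(h)=\sum_j\frac{(\chi_j,h)(\ell_j,h)}{s_j},\qquad h\in H(\nu),$$
from above and from below.

*Upper bound.* Let $H_0\subseteq H(\nu)$ consist of the functions orthogonal to both $\chi$ and the indicator of $B$. Its codimension is at most 2. For $h\in H_0$ and small $|t|$, the tilt $(1+th)\nu$ lies in $\mathcal F$, and
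$$G\big((1+th)\nu\big)=\sum_j\big(w_j+t(\chi_j,h)\big)\ln\big(s_j-t(\ell_j,h)\big).$$
The second derivative at $t=0$ is $-2q(h)-\sum_jw_j(\ell_j,h)^2/s_j^2$, and it is nonnegative by minimality. Thus $q\le0$ on $H_0$.

For any unit vector $h\in H(\nu)$, inequality (3) gives $|(\ell_j,h)|/s_j\le1/\gamma$. Therefore
$$q(h)\le\frac1\gamma\int\chi|h|\,d\nu\le\frac{\|\chi\|}{\gamma}\le\frac{\sqrt\eta}{\gamma}.$$
Extending an orthonormal basis of $H_0$ to one of $H(\nu)$, we get $\operatorname{tr}q\le2\sqrt\eta/\gamma$.

*Lower bound.* Since $\ell_j\in H(\nu)$, Parseval's identity gives $\operatorname{tr}q=\sum_j(\chi_j,\ell_j)/s_j$. Wherever $\chi_j>0$, we have $\ell_j>T-2+s_j$. By Jensen's inequality with the weights $w_j/\eta$,
$$\operatorname{tr}q\ \ge\ \eta+(T-2)\sum_j\frac{w_j}{s_j}\ \ge\ \eta+(T-2)\,\eta\,e^{-G(\nu)/\eta}\ \ge\ \frac{T\eta}2 .$$

The two bounds give $\sqrt\eta\le4/(\gamma T)$. ∎

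### C. Halving the number of sets

We now alternate the two lemmas. Each round halves the number of sets, so the losses form a geometric series, much as in the partial coloring method [20]. Put
$$T=\frac{4\sqrt2}{\gamma\sqrt\delta},$$
so that the lower bound in Lemma 3 equals $1-\delta/2$.

**Lemma 4:** Let $\mu\in\mathcal L(\Omega)$, and let $B_1,\dots,B_m$ be closed convex sets with $\mu(B_i)\ge1-\delta$. Then $\mu(\bigcap_iB_i)\ge(eT)^{-4m}$.

**Proof:** Let $p(m)$ be the infimum of $\mu(\bigcap_iB_i)$ over all such configurations in all dimensions. Then $p$ is nonincreasing and $p(1)\ge1-\delta\ge(eT)^{-1}$.

Let $m$ be even, take a configuration, and let $U$ be an open set containing $\bigcap_iB_i$. Let $\nu$ be given by Lemma 2, and put $z=z(\nu)$ and $B_i'=z+T(B_i-z)$. By Lemma 3, $\nu(B_i')\ge1-\delta/2$. Hence each of the $m/2$ closed convex sets $B'_{2j-1}\cap B'_{2j}$ has $\nu$-measure at least $1-\delta$. It follows that $\nu(\bigcap_iB_i')\ge p(m/2)$. Since $\dim\nu\le m$, inequality (2) gives
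$$\mu(U)\ge\nu(U)\ge\nu\Big(\bigcap_iB_i\Big)\ge(eT)^{-m}p(m/2).$$

Taking the infimum over $U$, and then over configurations, we obtain $p(m)\ge(eT)^{-m}p(m/2)$. Thus $p(m)\ge(eT)^{-(2m-1)}$ when $m$ is a power of two. For general $m$, round up to a power of two. ∎

The main inequality follows by grouping the sets.

**Theorem 5:** Let $0<\delta<1/e$, and let $\mu$ be a log-concave probability measure on $\mathbb R^d$. Let $B_1,\dots,B_m$ be closed convex sets with $\delta_i:=1-\mu(B_i)\le\delta$. Then
$$\mu\Big(\bigcap_{i=1}^mB_i\Big)\ \ge\ \exp\Big(-C_\delta\sum_{i=1}^m\delta_i\Big)\ \ge\ \prod_{i=1}^m\mu(B_i)^{C_\delta},$$
where $C_\delta=(8/\delta)\ln(eT)$ depends only on $\delta$, and $C_{1/4}<180$. For $\delta>1/e$, no such constant exists.

**Proof:** Suppose first that $\mu$ has compact support, and put $\Delta=\sum_i\delta_i$. Start with each set in its own group, and merge two groups whenever their combined sum of $\delta_i$ is at most $\delta$. By the union bound, the intersection of each final group has measure at least $1-\delta$.

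If one group remains, then $\Delta\le\delta$ and $\mu(\bigcap_iB_i)\ge1-\Delta\ge e^{-2\Delta}$. If $g\ge2$ groups remain, any two have combined sum greater than $\delta$, so $g<2\Delta/\delta$. Lemma 4, applied to the $g$ intersections, gives the lower bound $(eT)^{-8\Delta/\delta}=e^{-C_\delta\Delta}$.

For general $\mu$, condition on a large ball and apply the compact case with any $\delta'\in(\delta,1/e)$. Let the radius tend to infinity, and then let $\delta'$ decrease to $\delta$.

The second inequality follows from $1-\delta_i\le e^{-\delta_i}$. For $\delta=1/4$ we have $T<96$, so $C_{1/4}<32\ln(96e)<180$. The last claim follows from the example in Section II-B. ∎

## IV. AN APPROXIMATION ALGORITHM FOR $k$-SSP

The algorithm alternates between growing a selection greedily and pruning it back to $k$ sensors. Until the error is close to optimal, the gain from growing is linear in the number of added sensors. The loss from pruning is only logarithmic in that number.

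### A. Growing a selection

For $A\subseteq S$ with $V(A)<\infty$, define the fraction removed by sensor $i$ and the *gap* by
$$\delta_i(A)=1-\frac{V(A\cup\{i\})}{V(A)},\qquad D(A)=\max\Big\{0,\ \ln\frac{V(A)}{\mathrm{OPT}_k}\Big\}.$$
For $0<\varepsilon\le1$, a *greedy step of accuracy* $\varepsilon$ adds a sensor $i$ with
$$\delta_i(A)\ge\max_j\delta_j(A)-\frac{\varepsilon}{360k}.$$
Such a step never increases the gap. In the next lemma, Theorem 5 plays the role of the submodularity ratio of [21].

**Lemma 6:** If $D(A)\ge\varepsilon$, a greedy step of accuracy $\varepsilon$ decreases the gap by at least
$$\tau=\min\Big\{\frac18,\ \frac{D(A)}{360k}\Big\}.$$

**Proof:** Let $S^*$ be an optimal selection and let $\delta^*=\max_j\delta_j(A)$. If $\delta^*\le1/4$, apply Theorem 5 to the uniform measure on $M(A)$ and the sets $M_i$, $i\in S^*$. This gives
$$e^{-D(A)}=\frac{V(S^*)}{V(A)}\ge\frac{V(A\cup S^*)}{V(A)}\ge e^{-180k\delta^*}.$$
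So in all cases $\delta^*\ge2\tau$. Since $\tau\ge\varepsilon/(360k)$, the chosen sensor has $\delta_i(A)\ge\tau$. It decreases $\ln V$ by at least $\tau$, and $\tau\le D(A)$. ∎

### B. Pruning a selection

Pruning is done in the polar space. We need the following facts.

**Property 4:** Let $K\subset\mathbb R^d$ be a convex body.

(i) $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ (Rogers–Shephard; see [22]).

(ii) If $K=-K$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\ge2^{-d}\omega_d^2$ (Bourgain–Milman, with the constant from [23]).

(iii) If $K$ has centroid $0$, then $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le\omega_d^2$ (Blaschke–Santaló; see [22]).

(iv) If the uniform measure on $K$ has mean $0$ and identity covariance, then $K$ contains the unit ball [24, Theorem 4.1].

**Property 5 ([14], [25]):** Suppose that a convex body is given by a membership oracle, an inscribed ball and a circumscribed ball. In randomized polynomial time, one can sample from it with inverse-polynomial total variation error, and estimate its volume within any fixed factor greater than 1.

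For the polytopes below, linear programming supplies the oracle and the balls.

**Lemma 7:** Let $k\ge2d$, and let $A\subseteq S$ satisfy $|A|=m>k$ and $V(A)<\infty$. In randomized polynomial time, with any prescribed inverse-polynomial failure probability, we can find $A'\subseteq A$ with $|A'|\le k$ and
$$V(A')\le(700\,m/k)^d\,V(A).$$

**Proof:** Translate so that the origin is interior to $K=M(A)$. For $i\in A$ we can then write $M_i=\{x:\langle a_{ij},x\rangle\le1\text{ for all }j\}$. For $R\subseteq A$, let $P(R)$ be the convex hull of the origin and the points $a_{ij}$ with $i\in R$. Then $M(R)=P(R)^\circ$.

Put $Q=P(A)\cap(-P(A))$ and $Q(R)=P(R)\cap Q$. Since $Q^\circ=\operatorname{conv}(K\cup-K)\subseteq K-K$, Property 4(i) and (ii) give
$$\operatorname{vol}Q\ge\frac{\omega_d^2}{8^d\,V(A)}. \tag{4}$$

Every $y\in P(A)$ lies in $P(J(y))$ for some $d$-subset $J(y)\subseteq A$. To find one, take a basic optimal solution of the linear program that minimizes $\sum\lambda_{ij}$ subject to $\sum\lambda_{ij}a_{ij}=y$ and $\lambda\ge0$. It uses at most $d$ sensors, and we pad these to exactly $d$.

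*Step 1: choosing a large piece of $Q$.* Put $l=k-d$, so that $l\ge k/2\ge d$. Draw $y$ uniformly from $Q$, and extend $J(y)$ uniformly at random to an $l$-subset $R$ of $A$. If $R=R_0$, then $y\in Q(R_0)$. Hence
$$\Pr[R=R_0]\le\frac{\operatorname{vol}Q(R_0)}{\operatorname{vol}Q}\binom{m-d}{l-d}^{-1}.$$
Let $\theta=\frac12\big(\frac{k}{2em}\big)^d$. Summing over the sets $R_0$ with $\operatorname{vol}Q(R_0)<\theta\operatorname{vol}Q$, we find that $R$ is such a set with probability at most
$$\theta\,\frac{\binom ml}{\binom{m-d}{l-d}}=\theta\,\frac{\binom md}{\binom ld}\le\theta\Big(\frac{em}{l}\Big)^d\le\frac12 .$$
Suppose from now on that $\operatorname{vol}Q(R)\ge\theta\operatorname{vol}Q$.

*Step 2: centering the piece.* Let $g$ be the centroid of $Q(R)$, and let $\hat g$ be the average of $100d$ independent uniform points of $Q(R)$. In coordinates where $Q(R)$ has identity covariance, $\mathbb E|\hat g-g|^2=1/100$. So $|\hat g-g|\le1/2$ with probability at least $0.96$. In that case Property 4(iv) shows that $\hat g=(g+x_0)/2$ for some $x_0\in Q(R)$. By convexity, $Q(R)-\hat g\supseteq\frac12(Q(R)-g)$.

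Since $\hat g\in Q$, we have $-\hat g\in P(A)$. Put $A'=R\cup J(-\hat g)$, so that $|A'|\le k$. The convex set $P(A')$ contains both $Q(R)$ and $-\hat g$. Therefore
$$P(A')\supseteq\tfrac12\big(Q(R)-\hat g\big)\supseteq\tfrac14\big(Q(R)-g\big).$$
Taking polars and using Property 4(iii) and (4), we obtain
$$V(A')\le\frac{4^d\omega_d^2}{\operatorname{vol}Q(R)}\le\frac{32^d}{\theta}V(A)\le2\Big(\frac{174\,m}{k}\Big)^dV(A).$$

*Step 3: implementation.* We sample using Property 5. Step 1 uses the distribution of $y$ only through the events $y\in Q(R_0)$. There are at most $2^m$ of these, and $Q$ lies between two balls whose radii have polynomial bit length. Rounding $y$ to sufficiently many bits, still polynomial in number, therefore changes any of these events with negligible probability. Step 2 also tolerates such rounding. So one trial succeeds with probability at least $0.4$.

Repeat the trial logarithmically many times. Discard trials in which $Q(R)$ has empty interior or $M(A')$ is unbounded. Estimate the remaining volumes $V(A')$ within a factor $\sqrt2$, and return the set with the smallest estimate. This loses another factor of at most 2, and $4\cdot174^d\le700^d$. ∎

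### C. The algorithm

Let $\mathrm{Prune}(A)$ denote the output of Lemma 7, or $A$ itself if $|A|\le k$.

**Theorem 8:** Under the assumptions of Section II-A, let $k\ge2d$ and let $\beta\ge1$ be an integer. There is a randomized algorithm that, with probability at least $2/3$, returns a set $A$ with $|A|\le\beta k$ and
$$V(A)\le\exp\big(17d\,e^{-(\beta-1)/360}\big)\,\mathrm{OPT}_k .$$
Its running time is polynomial in the input length and $2^\beta$.

**Proof:** We may assume that $n>k$. Put $\varepsilon=\min\{1,\,17d\,e^{-(\beta-1)/360}\}$. The algorithm has three phases.

1. Set $A=\mathrm{Prune}(S)$.
2. Repeat $\lceil\ln(700n)\rceil$ times: perform $6120k$ greedy steps of accuracy 1, then replace $A$ by $\mathrm{Prune}(A)$.
3. Perform $(\beta-1)k$ greedy steps of accuracy $\varepsilon$.

Since $V(S)\le\mathrm{OPT}_k$, the gap after Phase 1 is at most $d\ln(700n)$.

Consider a round of Phase 2 that starts with gap $D$. While the gap is at least $d$, each greedy step lowers it by at least $d/(360k)$, by Lemma 6. After $6120k=17\cdot360k$ steps, the gap is therefore at most $\max\{D-17d,\ d\}$. Pruning raises it by at most $d\ln(700\cdot6121)<16d$. The round thus ends with gap at most $\max\{D-d,\ 17d\}$. Consequently, Phase 2 ends with $|A|\le k$ and $D(A)\le17d$.

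Throughout Phase 3 we have $D(A)/(360k)\le1/8$. By Lemma 6, while the gap is at least $\varepsilon$, each step multiplies it by at most $1-1/(360k)$. The final gap is at most $17d\,e^{-(\beta-1)/360}$.

**Running Time:** To perform a greedy step, sample points from $M(A)$ and count how many fall outside each $M_i$. By Hoeffding's inequality, polynomially many samples in $k$, $1/\varepsilon$ and $\log n$ estimate every $\delta_i(A)$ within $\varepsilon/(720k)$. Here $1/\varepsilon\le2^\beta$. There are $O(k\log n+\beta k)$ greedy steps and $O(\log n)$ pruning steps, so the total failure probability can be kept below $1/3$ within the stated time. ∎

Taking $\beta=1$, and then $\beta=1+\lceil360\ln(34d/\varepsilon)\rceil$, gives the two ends of the tradeoff.

**Corollary 9:** For $k\ge2d$, the $k$-SSP problem has an $(e^{17d},1)$-approximation algorithm. For $k\ge 2d$ and $0<\varepsilon\le1$, it has a $(1+\varepsilon,\,O(\log(2d/\varepsilon)))$-approximation algorithm whose running time is also polynomial in $1/\varepsilon$.

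### D. The greedy algorithm without pruning

Theorem 5 also gives a guarantee for the plain greedy rule that was tested in [1]. It holds for every budget and for non-polyhedral measurements.

**Corollary 10:** Let $\pi$ be a log-concave prior, such as the uniform distribution on a bounded convex workspace. Let the $M_i$ be closed convex sets, redefine $V(R)=\pi(M(R))$, and assume that $V(S)>0$. Let $k\ge1$ and $0<\varepsilon\le1$. Starting from the empty set,
$$\lceil8\ln(1/\mathrm{OPT}_k)\rceil+\lceil360k\ln(45k/\varepsilon)\rceil$$
greedy steps of accuracy $\varepsilon$ produce a set $A$ with $V(A)\le e^{\varepsilon}\,\mathrm{OPT}_k$.

**Proof:** The measure $\pi$ conditioned on $M(A)$ is log-concave, so the proof of Lemma 6 applies unchanged. The initial gap is $\ln(1/\mathrm{OPT}_k)$. It drops by at least $1/8$ per step until it is at most $45k$. After that, each step multiplies it by at most $e^{-1/(360k)}$ until it is at most $\varepsilon$. ∎

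## V. HARDNESS OF APPROXIMATION

In this section we show that the form of Theorem 8 cannot be improved. We reduce from SET COVER.

**Property 6 ([26], [27]):** There is a constant $b_0\ge1$ such that, for every fixed $b\ge b_0$, it is NP-hard to approximate SET COVER with sets of size at most $b$ within a factor $\frac12\ln b$. It is also NP-hard to approximate SET COVER on $N$ elements within a factor $0.9\ln N$.

**Theorem 11:** Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c_1$ for which the following hold.

(i) For every fixed integer $\beta\ge1$, there is no $(\exp(d\,e^{-c_1\beta}),\beta)$-approximation algorithm for instances with $k=2d$.

(ii) There is no $(2,\frac15\ln d)$-approximation algorithm for instances with $k=2d$, even when restricted to large $d$.

(iii) For every fixed $0<\rho<1$, there is no $(\alpha,1)$-approximation algorithm with finite $\alpha$ for instances with $2d-d^\rho\le k<2d$.

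**Proof:** Take a SET COVER instance with $N$ elements, sets of size at most $b$, and optimum $\kappa$. Then $N/b\le\kappa\le N$. We may assume that $\kappa$ is known, by trying every value in this range. Form $r$ disjoint copies of the instance, where $r$ is a multiple of 4. Put $k=r\kappa$ and $d=k/2$. The copies contain $rN\le4b\cdot(d/2)$ elements in total.

Let $\Pi$ be the convex polygon with vertices $(j,j^2)$ for $j=0,\dots,8b$. Its area is less than $(8b)^3/6<86b^3$. For each odd $j$, the vertices with indices $j-1,j,j+1$ span a triangle of area 1, which we call an *ear*. The $4b$ ears have disjoint interiors, and each can be cut off by one half-plane.

View $\mathbb R^d$ as a product of $d/2$ planes, each containing a copy of $\Pi$. Assign a different ear to every element. For each set in each copy of the instance, create a sensor whose measurement is the product of the polygons after cutting off the ears of that set's elements.

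Let $a_f>0$ be the area left in plane $f$ when all its assigned ears are removed. Suppose that a nonempty selection $R$ leaves $w_f$ elements of plane $f$ uncovered. Then $V(R)=\prod_f(a_f+w_f)$, while $\mathrm{OPT}_k=\prod_fa_f$. Hence
$$\ln\frac{V(R)}{\mathrm{OPT}_k}\ \ge\ \sum_f\frac{w_f}{a_f+w_f}\ \ge\ \frac{\sum_fw_f}{86b^3}.$$
Consider an $(\alpha,\beta)$-approximation algorithm with
$$\ln\alpha\le\frac{d}{43b^3}. \tag{5}$$
Its output leaves at most $2d=k$ elements uncovered. Adding one set for each of them gives a cover of all the copies by at most $(\beta+1)k$ sets. Some copy is then covered by at most $(\beta+1)\kappa$ sets. We have thus approximated SET COVER within a factor $\beta+1$.

For (i), take $r=4$ and $b=\lceil b_0e^{2\beta+2}\rceil$, so that $\beta+1\le\frac12\ln b$. For a suitable absolute $c_1$ we have $43b^3\le e^{c_1\beta}$, so (5) holds. This contradicts Property 6.

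For (ii), take $b=N$ and $r=88N^3$. Then $44N^3\le d\le44N^4$, so (5) holds with $\alpha=2$. For large $N$ we have $\frac15\ln d+1\le0.9\ln N$, again contradicting Property 6.

For (iii), consider the NP-hard question of whether $N$ elements can be covered by $\kappa\le N$ sets. Put $d=\lceil(2N)^{1/\rho}\rceil$. For each set $X$, create the measurement $\{x:|x_j|\le1\text{ for all }j\in X\}$. For each coordinate $j>N$, create the two measurements $\{x_j\le1\}$ and $\{x_j\ge-1\}$. Let $k=2(d-N)+\kappa$, which lies in the stated range.

A selection has finite volume exactly when it contains all $2(d-N)$ half-spaces and a cover. Thus $\mathrm{OPT}_k$ is finite exactly when a cover of size at most $\kappa$ exists, and any finite approximation would find one. ∎

## VI. CONCLUDING REMARKS

We studied sensor selection for known convex polyhedral measurements, with the dimension part of the input. For $k\ge2d$ and fixed $\beta$, the best factor achievable in randomized polynomial time with $\beta k$ sensors lies between $\exp(d\,e^{-c_1\beta})$ and $\exp(17d\,e^{-(\beta-1)/360})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper bound comes from Theorem 5, which limits how much convex measurements can reinforce one another when each removes at most a fixed fraction $\delta<1/e$ of the uncertainty.

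Several questions remain. We made no attempt to optimize the constants, and the best exponent in Theorem 5 is unknown. The lower bounds on the tradeoff use $k=2d$, so better factors may be possible when $k$ is much larger than $d$. Finally, like [1], we assumed that the measurement regions are known at the time of selection. It would be useful to obtain similar guarantees when they are revealed only after the sensors are chosen.
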